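\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathsf{D}}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\gu}{\overline g}
\newcommand{\gl}{\underline g}

\title{A logarithmic lower bound for warm-started\\ Hessian informed mirror descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Yan (Hessian informed mirror descent, arXiv:2106.13477) compute Wasserstein gradient flows by a minimizing movement scheme. Each time step is solved by mirror descent, started at the previous solution, with a mirror map that combines Hessian information and an entropy. We give an example on which this method converges only logarithmically in the total number $N$ of iterations. It is a Barenblatt solution of the one dimensional porous medium equation with quadratic confinement, whose initial datum is made positive by a thin exponential tail. For every mesh, time step, stopping rule and choice of stepsizes in $(0,1]$, the maximum norm error is at least $c/\log N$, even if the mirror map contains the exact Hessian. This bound is attained up to a factor $(\log\log N)^4$, whereas mixing in a small constant density after each time step gives an algebraic rate. If a small constant is added to the mobility, the lower bound holds with any separable positivity preserving term in place of the entropy, for all sufficiently small initial values in the vacuum.
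\end{abstract}

\section{Introduction}
We study the cost of computing the gradient flow
\begin{equation}\label{pde}
\partial_t\rho=\partial_x\big(\rho\,\partial_x(\rho+V)\big),\qquad V(x)=\frac{x^2}{2},\qquad 0<x<2,\quad 0<t\le T:=\frac1{12},
\end{equation}
with no-flux boundary conditions. The solution to be computed is the Barenblatt profile
\begin{equation}\label{bar}
B=P_+,\qquad P(t,x)=\frac{R(t)^2-x^2}{R(t)^3},\qquad R(t)=(2-e^{-3t})^{1/3}.
\end{equation}
Its front moves from $R(0)=1$ to $R(T)\in(1.068,1.07)$.

The method is that of Wang and Yan \cite[Algorithms 1 and 2]{WY}, who build on Ying \cite{Ying} and on the JKO scheme \cite{JKO}. Let $h=2/N_x$, $x_j=(j-\frac12)h$, $\tau=T/N_t$ and $t_n=n\tau$. For grid functions, write $\av{u}=h\sum_ju_j$ and $\nabla_ju=(u_{j+1}-u_j)/h$, and set
\[
(\D_\rho u)_j=-\frac{m_j\nabla_ju-m_{j-1}\nabla_{j-1}u}{h},\qquad
m_j=\frac{\rho_j+\rho_{j+1}}2\quad(1\le j<N_x),\qquad m_0=m_{N_x}=0.
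\]
Given a positive vector $\rho_n$, one seeks the minimizer $\rho^*_{n+1}$ of
\[
f_n(\rho)=\frac1{2\tau}\|\rho-\rho_n\|_n^2+\av{\tfrac12\rho^2+V\rho}
\qquad\text{over}\qquad\{\rho\ge0:\av\rho=\av{\rho_n}\}.
\]
Here $\|u\|_n^2=\av{u\,\D_{\rho_n}^{-1}u}$, and $\D_{\rho_n}^{-1}$ is the pseudo-inverse. The mirror map is
\begin{equation}\label{phi}
\Phi_n(\rho)=\frac1{2\tau}\|\rho-\rho_n\|_n^2+\av{\phi(\rho)},\qquad
\phi(r)=\eps r\log r+\frac\sigma2r^2,\qquad 0<\eps\le1,\quad0\le\sigma\le1.
\end{equation}
The choice in \cite{WY} is $\sigma=0$. When $\sigma=1$, the map $\Phi_n$ contains the whole Hessian of $f_n$. Mirror descent starts at $\rho^0=\rho_n$ and, with stepsizes $\eta_k>0$, reads
\begin{equation}\label{MD}
\rho^{k+1}+\tau\D_{\rho_n}\phi'(\rho^{k+1})=\rho^k+\tau\D_{\rho_n}\phi'(\rho^k)-\eta_k\big[\rho^k-\rho_n+\tau\D_{\rho_n}(\rho^k+V)\big].
\end{equation}
The iterates are positive and keep the mass of $\rho_n$. After $k_n\ge1$ iterations one sets $\rho_{n+1}=\rho^{k_n}$. The stepsizes and the numbers $k_n$ may be chosen in any way, even with knowledge of $B$. The cost and the error of a run are
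\[
N=\sum_{n<N_t}k_n,\qquad d=h+\tau+\max_{0\le n\le N_t}\max_j|\rho_{n,j}-B(t_n,x_j)|.
\]
Up to absolute constants, $d$ is the maximum norm error of the piecewise constant interpolant. Since the method needs a positive initial vector, we attach a thin tail to $B(0,\cdot)$:
\begin{equation}\label{init}
\rho_{0,j}=B(0,x_j)+\lambda e^{-(x_j-1)_+/\lambda},\qquad\lambda=\eps\tau h.
\end{equation}

The sublinear, linear and superlinear rates in \cite{WY} concern one minimization problem. They leave open the cost of a sequence of problems, each started where the last one ended. The experiments there show peaks in $k_n$, which the authors associate with the sudden filling of a cell at the front. We show that, for \eqref{pde} and \eqref{init}, an accurate run must take exponentially many iterations. The idea is as follows. Ahead of the front, each iteration lowers $\eps\log\rho_j$ in proportion to the distance from the front, and the warm start carries this loss into the next time step. When the front arrives, the loss can be recovered only at a rate of order $d$ per iteration. Hence the work done so far must be multiplied by a constant whenever the front advances by a distance of order $d$.

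This kind of inertia is known in other settings. Chen, Li and So \cite{CLS} show that Bregman methods can stall for any prescribed time near a non-stationary boundary point, and Cai et al.\ \cite{Cai} trace slow learning in games to a lack of forgetting. The closest result is that of Anagnostides, Panageas, Patris and Sandholm \cite{APPS}, who adapt a construction of \cite{PPSC} to prove exponential lower bounds for follow-the-regularized-leader in specially built potential games. A recursion driven by accumulated dual gaps, and started by an initial gap, already appears there. In our example the objectives are strongly convex, the equation is fixed, and the degenerate metric couples all cells and changes at every time step. The main step is therefore a maximum principle for an entire inner loop. For $\sigma=\eta_k=1$, \eqref{MD} is the entropic proximal point iteration that underlies the proximal Galerkin method \cite{KS}. On a single obstacle problem, the sharp rates obtained for that iteration in \cite{KQR} are algebraic. We know of no earlier superpolynomial lower bound for mirror descent inside a minimizing movement scheme.

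Our results are arranged as follows.
\begin{itemize}
\item In Section~\ref{sec:lower} we prove that $d\ge c/\log(1+N)$ for the datum \eqref{init} and all stepsizes in $(0,1]$. With a regularized mobility and sufficiently small initial values in the vacuum, the same bound holds for every strictly convex differentiable $\phi$ with $\phi'(0+)=-\infty$.
\item In Section~\ref{sec:outer} we show that the time discretization is not the cause. If $\tau\le h/\log^2h$ and each minimizer is computed to accuracy $\tau h$, then $d=O(h|\log h|)$.
\item In Section~\ref{sec:upper} we match the lower bound for \eqref{phi} and \eqref{init} up to a factor $(\log\log N)^4$, and we show that a mixing step makes the cost polynomial.
\end{itemize}
Section~\ref{sec:con} concludes and lists the cases that are not covered. The letters $c$ and $C$ denote positive absolute constants.

\section{Lower bound for the warm-started iteration}\label{sec:lower}
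Let $s_n=\sum_{k<k_n}\eta_k$ be the sum of the stepsizes used in time step $n$. We treat two settings together.

\medskip\noindent\textbf{Setting I.} The function $\phi$ is given by \eqref{phi}, $\lambda=\eps\tau h$, and
\[
\rho_{0,j}\le\lambda,\qquad\rho_{0,j+1}\le e^{-h/\lambda}\rho_{0,j}\qquad\text{whenever }x_j\ge1.
\]
This includes \eqref{init}. We put $y(r)=\eps\log r$ and $E=\log(18/d)+1$.

\medskip\noindent\textbf{Setting II.} A constant $\nu\in(0,h]$ is added to $m_j$ for $1\le j<N_x$, and $\phi\in C^1(0,\infty)$ is any strictly convex function with $\phi'(0+)=-\infty$. We put $\lambda=\nu\tau h$, $y=\phi'$ and $E=y(1/h)-y(\lambda)+1$. One of the following is assumed:
\begin{itemize}
\item[(a)] $y(\rho_{0,j})\le y(\lambda)-(N_t+1)E$ whenever $x_j\ge1$;
\item[(b)] $y(\rho_{0,j})\le y(\lambda)-2E$ whenever $x_j\ge1$, and $s_n\ge E/h$ for all $n$.
\end{itemize}
Condition (a) holds for $\rho_0=B(0,\cdot)+\kappa$ with any sufficiently small constant $\kappa>0$. For the entropy with fixed $\eps$, condition (b) allows $\kappa$ to be a constant times $\lambda^3h^2$.

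\subsection{One inner loop}
Throughout this subsection $d\le10^{-3}$. The mass is then at most $1$, so all iterates are at most $1/h$. Fix $n$, write $R=R(t_n)$ and $\D=\D_{\rho_n}$, and let $M_j=h\sum_{i>j}\rho_{n,i}$. We say that $\rho_n$ is \emph{empty beyond} $X\in[1,1.1]$ if every cell with $x_j\ge X$ satisfies $\rho_{n,j}\le\lambda$ and, in Setting I, also $M_j\le2\lambda\rho_{n,j}$.

In that case let $J$ be the first cell with $x_J\ge X$. From \eqref{bar},
\begin{equation}\label{lin}
\tfrac12(R-x)_+\le B(t_n,x)\le2(R-x)_+.
\end{equation}
Since $B(t_n,x_J)\le\lambda+d\le2d$, it follows that
\begin{equation}\label{front}
R\le x_J+4d\le X+5d.
\end{equation}
Summing the first $k$ updates \eqref{MD} gives
\begin{equation}\label{sum}
\rho^k+A=(1+s)\rho_n-\tau\D\Psi,\qquad\Psi=\phi'(\rho^k)-\phi'(\rho_n)+A+sV,
\end{equation}
where $s=\sum_{l<k}\eta_l$ and $A=\sum_{l<k}\eta_l\rho^l\ge0$. The next lemma assumes nothing about the stability or accuracy of the inner iterates.

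\begin{lemma}\label{lem1}
If $\rho_n$ is empty beyond $X$, then for every $k\le k_n$ and every cell with $x_j\ge X$,
\[
y(\rho^k_j)-y(\rho_{n,j})\le E+76\,ds-s(x_j-X).
\]
\end{lemma}

\begin{proof}
We compare $\Psi$ with a potential whose flux is prescribed. For $1\le j<N_x$ let
\[
F_j=16(R-5d-jh)_+,\qquad
Q_j=\begin{cases}\tau^{-1}M_j\,\mathbf 1_{\{j\ge J\}}&\text{in Setting I},\\ \tau^{-1}\lambda(2-jh)&\text{in Setting II},\end{cases}
\]
and let both vanish for $j=0$ and $j=N_x$. In both settings $0\le Q_j\le4hm_j$. Define
\[
\psi_i=h\sum_{j=i}^{N_x-1}\frac{F_j-Q_j}{m_j},\qquad\text{so that}\qquad m_j\nabla_j\psi=Q_j-F_j.
\]
By \eqref{front}, $F_j=0$ for $j\ge J$, and hence $\psi_j\le0$ for $j\ge J$. If $z=R-jh\ge11d$, then \eqref{lin} gives $m_j\le2z+2d$, so $F_j/m_j\ge4$. Therefore $\psi_i\ge4(R-x_i-12d)_+-8h$. Using \eqref{lin} again, we get
\begin{equation}\label{psi}
2\rho_{n,i}-\psi_i\le58d\qquad\text{for all }i.
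\end{equation}

Now let $i$ maximize $\Psi-(1+s)\psi$. Then $(\D\Psi)_i\ge(1+s)(\D\psi)_i$, and \eqref{sum} yields
\begin{equation}\label{H}
0<\rho_i^k+A_i\le(1+s)H,\qquad H=\rho_{n,i}+\frac\tau h(F_{i-1}-F_i)+\frac\tau h(Q_i-Q_{i-1}).
\end{equation}
The term containing $F$ is at most $16\tau\le16d$. It can be positive only if $x_i\le R-4d$, in which case $\rho_{n,i}\ge d>\lambda$ by \eqref{lin}.

In Setting I, the term containing $Q$ equals $0$ for $i<J$, equals $M_J/h\le\rho_{n,J}$ for $i=J$, and equals $-\rho_{n,i}$ for $i>J$. Thus $H>0$ forces $i\le J$, and $H\le2\rho_{n,i}+16\min\{d,\rho_{n,i}\}$. In particular $\rho_i^k\le18(1+s)\rho_{n,i}$, so
\[
\phi'(\rho_i^k)-\phi'(\rho_{n,i})\le\log\big(18(1+s)\big)+\rho_i^k\le E-1+d(1+s)+\rho_i^k.
\]

In Setting II, the term containing $Q$ equals $-\lambda$ for $i\ge2$. For $i=1$ we have $Q_1\le F_1$ and $\rho_{n,1}>\lambda$. Thus $H\le\rho_{n,i}+16d$, and $H>0$ forces $\rho_{n,i}>\lambda$. Consequently $i<J$ and $\phi'(\rho_i^k)-\phi'(\rho_{n,i})\le E-1$.

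In both settings, \eqref{H} now gives
\[
\Psi_i\le E-1+sV_J+(1+s)(2\rho_{n,i}+17d).
\]
For $j\ge J$, the choice of $i$, the inequality $\psi_j\le0$ and \eqref{psi} imply
\[
\Psi_j\le\Psi_i-(1+s)\psi_i\le E-1+sV_J+75d(1+s).
\]
Finally, $y(\rho_j^k)-y(\rho_{n,j})\le\Psi_j-sV_j+\lambda$, and $V_j-V_J\ge x_j-x_J\ge x_j-X-d$. Since $75d+\lambda\le1$, the lemma follows.
\end{proof}

With the degenerate mobility, we must also check that the tail remains steep.

\begin{lemma}\label{lem2}
In Setting I, let $\rho_n$ be empty beyond $X$. Let $j<N_x$ satisfy $x_j\ge X$ and $\rho_j^k\le\lambda$ for all $k\le k_n$. Then $\nabla_jy(\rho_{n+1})\le\nabla_jy(\rho_n)+1$.
\end{lemma}

\begin{proof}
Take $k=k_n$ in \eqref{sum} and sum over the cells to the right of $j$. The left side is positive, so $\tau m_j\nabla_j\Psi\le(1+s)M_j$. Hence $\nabla_j\Psi\le4h(1+s)$. Since $\lambda/h\le\tau$, we also have $\nabla_jA\ge-s\tau$ and $\sigma\nabla_j(\rho_{n+1}-\rho_n)\ge-2\tau$, while $\nabla_jV=jh\ge1$. Therefore
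\[
\nabla_jy(\rho_{n+1})-\nabla_jy(\rho_n)\le4h+2\tau-s(1-4h-\tau)\le1.\qedhere
\]
\end{proof}

\subsection{Accumulation over the time steps}
\begin{theorem}[Logarithmic lower bound]\label{thm:lower}
In Settings I and II, every run of \eqref{MD} with positive stepsizes satisfies
\begin{equation}\label{main}
d\ge\min\Big\{\frac1{1000},\ \frac1{1400\,\Gamma}\Big\},\qquad\Gamma=\sum_{n=0}^{N_t-1}\frac{s_n}{1+s_0+\dots+s_n}.
\end{equation}
Moreover $\Gamma\le\log(1+\sum_ns_n)$. In particular, $d\ge c/\log(1+N)$ if the stepsizes are at most $1$.
\end{theorem}

\begin{proof}
Suppose that \eqref{main} fails, so that $d<10^{-3}$ and $80d\,\Gamma<0.06$. Set $S_0=1$ and $X_0=1.002$. Set $Z_0=E$ in case (b) of Setting II, and $Z_0=N_tE$ otherwise. Define
\[
S_{n+1}=S_n+s_n,\qquad X_{n+1}=X_n+80d\,\frac{s_n}{S_{n+1}},\qquad Z_{n+1}=Z_n-E+ds_n.
\]
Then $X_n\le1.062$ for all $n$, $Z_n\ge E$ for $n<N_t$, and $Z_{N_t}\ge0$. We prove by induction that, whenever $x_j\ge X_n$,
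\begin{align}
y(\rho_{n,j})-y(\lambda)&\le-S_n(x_j-X_n)-Z_n,\label{ind1}\\
\nabla_jy(\rho_n)&\le n-\frac1{\tau h}\qquad\text{(in Setting I, for $j<N_x$).}\label{ind2}
\end{align}

Let $n=0$. In Setting II, \eqref{ind1} follows from (a) or (b), because $E\ge1\ge x_j-X_0$. In Setting I, \eqref{ind2} is assumed, and
\[
y(\rho_{0,j})-y(\lambda)\le-\frac{x_j-1-h}{\tau h}\le-(x_j-X_0)-\frac{0.001}{\tau h}.
\]
This gives \eqref{ind1}, since $N_t=1/(12\tau)$ and $hE\le d(\log(18/d)+1)<0.012$.

Assume the claims for some $n<N_t$. By \eqref{ind1}, $\rho_{n,j}\le\lambda$ for $x_j\ge X_n$. In Setting I, \eqref{ind2} and $n\le1/(2\tau h)$ give $\rho_{n,j+1}\le e^{-h/(2\lambda)}\rho_{n,j}$ there. Summing a geometric series, we get $M_j\le2\lambda\rho_{n,j}$. So $\rho_n$ is empty beyond $X_n$.

For $0\le s\le s_n$ we have $(S_n+s)(X_{n+1}-X_n)\ge80ds$. Adding the inequality of Lemma~\ref{lem1} to \eqref{ind1}, we obtain for $x_j\ge X_{n+1}$ and every $k\le k_n$
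\[
y(\rho_j^k)-y(\lambda)\le-(S_n+s)(x_j-X_{n+1})-(Z_n-E+ds).
\]
For $k=k_n$ this is \eqref{ind1} at step $n+1$. The right side is never positive, so $\rho_j^k\le\lambda$ for all $k\le k_n$. Lemma~\ref{lem2} then gives \eqref{ind2} at step $n+1$.

As before, these two inequalities show that $\rho_{N_t}$ is empty beyond $X_{N_t}$. By \eqref{front}, $R(T)\le1.062+5d<1.067$, which is false. This proves \eqref{main}. The bound on $\Gamma$ follows from $s_n/S_{n+1}\le\log(S_{n+1}/S_n)$.
\end{proof}

\begin{remark}
If the stepsize is constant and all time steps receive the same number of iterations, then $\Gamma\le1+\log N_t$. In Settings I and II the error is then at least $c/\log(1/\tau)$, however large that number is.
\end{remark}

\section{Convergence of the minimizing movement scheme}\label{sec:outer}
Theorem~\ref{thm:lower} would say little about mirror descent if the scheme were inaccurate even with a good inner solver. This section rules that out. From now on the mobility is the original one, and we consider the accuracy requirement
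\begin{equation}\label{tol}
\|\rho_{n+1}-\rho_{n+1}^*\|_\infty\le\tau h\qquad(0\le n<N_t).
\end{equation}

\subsection{Two barriers}
We compare the scheme with perturbed fronts, a classical technique for the porous medium equation \cite{Vaz}. Let $\ell=\Lambda h$, where $\Lambda$ is a large absolute constant, and let $h$ be small in terms of $\Lambda$. In the estimates below, $C$ does not depend on $\Lambda$, and $o(1)$ refers to $h\to0$. Define
\begin{align*}
\gu&=\overline G(P)+3\ell t,&\overline G{}'&=(1-\ell/\overline G)^2,&\overline G(1)&=1+\ell,\\
\gl&=\underline G\big((P-\alpha)_+\big),&\underline G'&=1+9\ell/(\underline G+\ell),&\underline G(0)&=0,
\end{align*}
where $\alpha(t)=\ell+9\ell\log(1+1/\ell)+10\ell t$. The residual of a function $g$ at step $n$ is
\[
\mathcal R(g)=g(t_{n+1})-g(t_n)+\tau\D_{g(t_n)}\big(g(t_{n+1})+V\big).
\]
The \emph{stencil} of cell $j$ is $[t_n,t_{n+1}]\times[x_j-h,x_j+h]$.

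\begin{lemma}\label{lem3}
Let $\tau\le h$. Then
\begin{equation}\label{sand}
B-C\ell|\log\ell|\le\gl\le(B-\ell)_+,\qquad B+\ell\le\gu\le B+C\ell|\log\ell|.
\end{equation}
Moreover $\mathcal R(\gu)_j\ge2\tau h$ for all $j$, and $\mathcal R(\gl)_j\le-2\tau h$ if $\gl>0$ on the stencil of $j$.
\end{lemma}

\begin{proof}
We have $\overline G>\ell$ and $\overline G{}'\le1$, and $1/\overline G{}'\le1+6\ell/\overline G$ when $\overline G\ge2\ell$. Integration gives $z_++\ell\le\overline G(z)\le z_++C\ell|\log\ell|$ for $z\le1$. Similarly, $z\le\underline G(z)\le z+9\ell\log(1+1/\ell)$ for $0\le z\le1$. Since $P\le1$, \eqref{sand} follows.

Let $b=2/R^3\in[1.6,2]$ and $\beta=b-1$, so that $P_x=-bx$ and $P_t=\beta(bx^2-P)$. Write $\mathcal Lg=g_t-(g(g+V)_x)_x$. For any function of the form $g=G(P-\alpha(t))+\omega(t)$, differentiation gives
\[
\mathcal Lg=b^2x^2\big[(G(1-G'))'-\omega G''\big]+G'\big[\beta(g-P)-\dot\alpha\big]+\dot\omega-g(1-G').
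\]
Put $W=\ell G'/(G+\ell)^2$. For $\gu$ we have $\alpha=0$, $\omega\le\ell/4$, $G(1-G')=2\ell-\ell^2/G$ and $G''\le2\ell G'/G^2$. Hence $\mathcal L\gu\ge\frac12x^2\ell W+\frac34\ell$. For $\gl$ we have $\omega=0$, $G'\ge1$ and $G(1-G')=-9\ell G/(G+\ell)$. Hence $\mathcal L\gl\le-9x^2\ell W-\ell$ where $\gl>0$. Since $W\le1$ for $x\le\frac12$, we obtain
\begin{equation}\label{strict}
\mathcal L\gu\ge\frac\ell8(1+W),\qquad\mathcal L\gl\le-\frac\ell8(1+W)\quad\text{where }\gl>0.
\end{equation}

Differentiating the two equations for $G$ shows that, in both cases,
\[
G'\le10,\qquad|G''|+(G+\ell)|G'''|\le CW,\qquad|W'|\le CW/\ell.
\]
In particular, $W$ and $G+\ell$ vary by bounded factors on a stencil. The first derivatives of $g$ are bounded, and
\[
-(\D_gu)_j=g_j\frac{\nabla_ju-\nabla_{j-1}u}{h}+\frac12\big(\nabla_jg\,\nabla_ju+\nabla_{j-1}g\,\nabla_{j-1}u\big).
\]
Taylor's formula therefore gives, with the supremum taken over the stencil,
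\[
\big|\tau^{-1}\mathcal R(g)_j-\mathcal Lg(t_n,x_j)\big|\le Ch\sup\big(1+|\partial^2g|+(G+\ell)|\partial^3g|\big)\le Ch(1+W).
\]
For large $\Lambda$, this and \eqref{strict} prove the claim at interior cells. The same computation covers $j=1$, because $g$ and $V$ are even in $x$. Near $x=2$, convexity gives $\overline G{}'(P)\le\overline G(0)/|P|=o(1)$, so $(\gu+V)_x>0$. Omitting the flux at $x=2$ therefore only increases $\mathcal R(\gu)_{N_x}$.
\end{proof}

\subsection{Error estimate}
\begin{theorem}[Nearly first order accuracy]\label{thm:outer}
Let $h$ be sufficiently small and $\tau\le h/\log^2h$. If the positive vectors $\rho_0,\dots,\rho_{N_t}$ satisfy $\|\rho_0-B(0,\cdot)\|_\infty\le h$ and \eqref{tol}, then $d=O(h|\log h|)$ with an absolute constant.
\end{theorem}

\begin{proof}
By \eqref{sand}, it suffices to show that $\gl(t_n)\le\rho_n\le\gu(t_n)$ for all $n$, and this holds for $n=0$. Assume it for $n$. Let $\pi$ be $\rho^*_{n+1}$ minus the multiplier of the constraint $\rho\ge0$. The optimality conditions read
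\[
\rho_{n+1}^*=\pi_+,\qquad\pi_++\tau\D_{\rho_n}(\pi+V)=\rho_n.
\]

Let $g$ be one of the barriers at time $t_n$, and let $p$ be a vector specified below. For the lower barrier put
\[
e=\rho_n-g,\qquad\xi=\pi-p,\qquad u=\pi_+-p_+,\qquad r=g-p_+-\tau\D_g(p+V).
\]
For the upper barrier, reverse the signs of these four vectors. In both cases $e\ge0$, $u\le\xi_+$ and
\[
u+\tau\D_{\rho_n}\xi=e-\tau\D_e(p+V)+r.
\]
Set $w_j=-\nabla_j(p+V)$, $c_j=\tau w_j/(2h)$ and $a_j=\tau m_j/h^2$, where $m_j$ is the mobility of $\rho_n$. All three are taken to vanish for $j=0$ and $j=N_x$. The last equation becomes
\begin{equation}\label{erreq}
u_j+a_j(\xi_j-\xi_{j+1})+a_{j-1}(\xi_j-\xi_{j-1})=e_j-c_j(e_j+e_{j+1})+c_{j-1}(e_{j-1}+e_j)+r_j.
\end{equation}
For both choices of $p$ below, an absolute constant $L$ bounds $|w_j|$ and the first derivatives of the barriers. In particular $c_j=o(1)$.

We claim that $\xi_j\ge\gamma_je_j$ for all $j$, where $\gamma_j=\frac23(1+a_{j-1}+a_j)^{-1}$. If not, let $j$ be the first cell where $\xi-\gamma e$ attains its negative minimum. Then $u_j\le\gamma_je_j$ and $\xi_j-\xi_{j\pm1}\le\gamma_je_j-\gamma_{j\pm1}e_{j\pm1}$. So \eqref{erreq} implies
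\begin{equation}\label{star}
\tfrac14e_j+(a_j\gamma_{j+1}-c_j)e_{j+1}+(a_{j-1}\gamma_{j-1}+c_{j-1})e_{j-1}+r_j\le0,
\end{equation}
with strict inequality if $j>1$.

By the induction hypothesis, neighboring entries of $\rho_n$ differ by $O(h|\log h|)$. The restriction on $\tau$ therefore gives $a_{i\pm1}\le a_i+1$ for $1\le i<N_x$. For these $i$ it follows that
\begin{equation}\label{pec}
m_i\ge3Lh\quad\Longrightarrow\quad a_i\min\{\gamma_i,\gamma_{i+1}\}\ge\tfrac16\min\{1,a_i\}\ge|c_i|.
\end{equation}

\emph{Upper barrier.} Take $p=\gu(t_{n+1})-\tau h>0$. Then $r=\mathcal R(\gu)-\tau h>0$. If $\rho_{n,j}\ge g_j/2$, the mobilities on the interior edges next to $j$ are at least $\ell/4\ge3Lh$, and \eqref{pec} contradicts \eqref{star}. Otherwise $e_{j\pm1}\le g_{j\pm1}\le2g_j\le4e_j$. This also contradicts \eqref{star}, because $c_j$ and $c_{j-1}$ are $o(1)$. Thus $\pi\le p$, and \eqref{tol} gives $\rho_{n+1}\le\gu(t_{n+1})$.

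\emph{Lower barrier.} Let $J$ be the last cell where $\gl(t_{n+1})>0$, and take
\[
p_i=\gl(t_{n+1},x_i)+\tau h\quad(i\le J),\qquad p_i=\min\{p_J+V_J,\ V_{J+1}\}-V_i\le0\quad(i>J).
\]
Then $w_i\ge0$ for $i<J$, since $-(\gl+V)_x=(b\underline G'-1)x$. Also $w_J=(p_J/h-Jh)_+$, and $w_i=0$ for $i>J$. In particular, the third term of \eqref{star} is nonnegative. Note that
\begin{equation}\label{rj}
r_j=g_j-(p_j)_++c_{j-1}(g_{j-1}+g_j)-c_j(g_j+g_{j+1}).
\end{equation}
If $j>J$, then $c_j=0$ and $r_j\ge0$, which contradicts the strict form of \eqref{star}. If $j\le J$ and $g_j\ge6Lh$, then $\gl>0$ on the stencil, so $r_j=-\mathcal R(\gl)_j-\tau h>0$. Since $m_j\ge3Lh$, \eqref{pec} again contradicts \eqref{star}.

It remains to treat $j\le J$ with $g_j<6Lh$. Here $x_j=R(t_n)+o(1)$, and $\underline G'=10+O(1/\Lambda)$ on the stencil. Let $q=10bx_j\ge15$ and $\zeta=p_j/h\ge0$. Up to errors $O(1/\Lambda)+o(1)$,
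\begin{gather*}
g_{j-1}/h=\zeta+q,\qquad g_j/h=\zeta,\qquad g_{j+1}/h=(\zeta-q)_+,\\
w_{j-1}=q-x_j,\qquad w_j\le q-x_j,\qquad(p_j-g_j)/\tau\le\beta x_jq\le q.
\end{gather*}
For $j=J$, the bound on $w_j$ uses $\zeta\le q$, which holds up to the same errors. The last bound uses $\beta R=\dot R\le1$. By \eqref{rj}, $r_j/\tau$ is at least $\frac12q(q-x_j)-q$ up to these errors. For large $\Lambda$ and small $h$, we conclude that $r_j\ge\tau(q^2/2-2q)$ and $w_j\le q$.

Near cell $j$ we have $\rho_n=O(h|\log h|)$ by \eqref{sand}. So $a_j$ and $a_{j+1}$ are $o(1)$, and $\gamma_{j+1}\ge\frac12$. Since $m_j\ge e_{j+1}/2$, writing $v=e_{j+1}/h$ gives
\[
(a_j\gamma_{j+1}-c_j)e_{j+1}\ge\tau\Big(\frac{v^2}4-\frac{qv}2\Big)\ge-\frac{\tau q^2}4.
\]
The left side of \eqref{star} is therefore at least $\tau(q^2/4-2q)>0$, a contradiction. Thus $\pi\ge p$. By \eqref{tol} and the positivity of $\rho_{n+1}$, we get $\rho_{n+1}\ge\gl(t_{n+1})$.
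\end{proof}

\section{Sharpness and a polynomial variant}\label{sec:upper}
We now count the iterations needed to meet \eqref{tol}. We also consider the variant in which $\rho_{n+1}=\rho^{k_n}$ is replaced by
\begin{equation}\label{mix}
\rho_{n+1}=(1-\theta)\rho^{k_n}+\frac\theta2\av{\rho_n},\qquad\theta=\frac{\tau h^2}2.
\end{equation}
This step preserves mass and positivity. It is the fixed-share idea of Herbster and Warmuth \cite{HW}, applied once per time step.

\begin{theorem}[Cost with and without mixing]\label{thm:cost}
Let $\phi$ and $\rho_0$ be given by \eqref{phi} and \eqref{init}, let $h$ be sufficiently small, and let $\tau\le h/\log^2h$.
\begin{itemize}
\item[(i)] Without mixing, every run with stepsizes in $(0,1]$ that satisfies \eqref{tol} has
\[
N\ge\exp\Big(\frac{c}{h|\log h|}\Big).
\]
\item[(ii)] Without mixing, some such run has $N\le\eps^{-1}\exp(C\tau^{-1}|\log\tau|)$.
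\item[(iii)] With \eqref{mix}, some run with stepsizes in $(0,1]$ satisfies \eqref{tol} and has $N\le3\eps^{-1}\tau^{-4}h^{-5}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorems~\ref{thm:lower} and~\ref{thm:outer}.

For the other parts, take the constant stepsize $\eta=\eps h$. The mass lies in $[\frac12,1]$, so feasible vectors are at most $1/h$, and $\phi''\ge\eta$ on that range. Hence $\Phi_n-\eta f_n$ is convex on the feasible set. Under this condition, mirror descent for the convex function $f_n$ satisfies
\[
f_n(\rho^k)-f_n(z)\le\frac{D_{\Phi_n}(z,\rho_n)}{\eta k}
\]
for every feasible $z$, where $D_{\Phi_n}$ is the Bregman divergence \cite[Theorem 3.1]{LFN}; see also \cite{BBT}. Take $z=\rho_{n+1}^*$. By optimality of $z$, the quadratic part of $D_{\Phi_n}(z,\rho_n)$ is at most $f_n(\rho_n)-f_n(z)\le\frac1{2h}+2$. The remaining part is $\eps\av{z\log(z/\rho_n)}$. Therefore
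\[
D_{\Phi_n}(z,\rho_n)\le Y_n:=\frac2h+\eps\max_j\log\frac1{\rho_{n,j}},\qquad\text{and}\qquad Y_0\le\frac3{\tau h}.
\]
Also $f_n(\rho^k)-f_n(z)\ge\frac h2\|\rho^k-z\|_\infty^2$. We stop at the first $k$ with $\eta k\ge8Y_n\tau^{-2}h^{-3}$. Then
\begin{equation}\label{sn}
\|\rho^{k_n}-\rho_{n+1}^*\|_\infty\le\frac{\tau h}2,\qquad s_n\le9Y_n\tau^{-2}h^{-3}.
\end{equation}

For (ii), we bound the growth of $Y_n$. Write \eqref{MD} as
\[
\rho^{k+1}=(1-\eta)\rho^k+\eta\rho_n-\tau\D_{\rho_n}\chi,\qquad\chi=\phi'(\rho^{k+1})-\phi'(\rho^k)+\eta(\rho^k+V).
\]
At a cell where $\chi$ is smallest, $\rho^{k+1}\ge(1-\eta)\rho^k$. Hence $\min\chi\ge\eps\log(1-\eta)\ge-2\eta$. It follows that $\phi'(\rho^{k+1})-\phi'(\rho^k)\ge-2\eta/h$ in every cell. Summing over $k$ and using \eqref{sn}, we find
\[
Y_{n+1}\le Y_n+\frac{2s_n+1}h\le20\tau^{-6}Y_n.
\]
Since $N_t=1/(12\tau)$ and $N=\sum_ns_n/\eta$, part (ii) follows.

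For (iii), the step \eqref{mix} changes each entry by at most $\theta/h=\tau h/2$, so \eqref{tol} holds. It also gives $\rho_{n+1}\ge\theta/4$, so $Y_n\le3/(\tau h)$ for all $n$. By \eqref{sn}, $N\le27N_t\tau^{-3}h^{-4}/\eta\le3\eps^{-1}\tau^{-4}h^{-5}$.
\end{proof}

\begin{corollary}[Optimal rate up to iterated logarithms]\label{cor}
Fix $\eps$ and $\sigma$ in \eqref{phi}, and use the datum \eqref{init}. Let $d^*(N)$ be the infimum of $d$ over all meshes, time steps, stopping rules and stepsizes in $(0,1]$ that use at most $N$ iterations, without mixing. For all sufficiently large $N$,
\[
\frac c{\log N}\le d^*(N)\le\frac{C(\log\log N)^4}{\log N}.
\]
With \eqref{mix}, the corresponding infimum is at most $N^{-1/10}$ for all sufficiently large $N$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bounds, choose $\tau$ between $h/(2\log^2h)$ and $h/\log^2h$. By Theorems~\ref{thm:outer} and~\ref{thm:cost}, an error $O(h|\log h|)$ is reached in $\eps^{-1}\exp(Ch^{-1}|\log h|^3)$ iterations without mixing, and in $C\eps^{-1}h^{-9}|\log h|^8$ iterations with mixing. In each case take the smallest $h$ that the budget permits.
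\end{proof}

\begin{remark}
For the time step in this proof, meeting \eqref{tol} without mixing costs $\exp(h^{-1+o(1)})$ iterations. The first time step needs only polynomially many, by \eqref{sn}. Some later step needs exponentially many, although by Theorem~\ref{thm:outer} it starts within $O(h|\log h|)$ of its minimizer. Thus the single-problem estimates of \cite{WY} cannot be strengthened to any algebraic rate that holds at every time step with constants polynomial in $1/h$. This remains true when $\sigma=1$.
\end{remark}

\section{Conclusion}\label{sec:con}
For a Barenblatt solution started with a thin exponential tail, the best error of warm-started Hessian informed mirror descent with stepsizes in $(0,1]$ is $(\log N)^{-1+o(1)}$. The loss comes from the term that enforces positivity, whose dual variable is carried from one time step to the next. The exact Hessian does not remove the loss, but the mixing step \eqref{mix} gives an algebraic rate. We have not tried to optimize the exponent of that rate.

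Three cases remain open. First, with the degenerate mobility we use the exponential tail, so a constant initial floor, as in the aggregation experiment of \cite{WY}, is covered only after the mobility is regularized. Second, for unbounded stepsizes Theorem~\ref{thm:lower} bounds their sum, not the number of iterations. Third, we have not proved matching upper bounds in Setting II.

\begin{thebibliography}{99}
\bibitem{APPS} I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, \emph{(Doubly) exponential lower bounds for follow the regularized leader in potential games}, arXiv:2601.23248, 2026.
\bibitem{BBT} H. H. Bauschke, J. Bolte, and M. Teboulle, \emph{A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications}, Math. Oper. Res., 42 (2017), pp. 330--348.
\bibitem{Cai} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng, \emph{Fast last-iterate convergence of learning in games requires forgetful algorithms}, in Advances in Neural Information Processing Systems, 2024.
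\bibitem{CLS} H. Chen, J. Li, and A. M.-C. So, \emph{Spurious stationarity and hardness results for Bregman proximal-type algorithms}, arXiv:2404.08073.
\bibitem{HW} M. Herbster and M. K. Warmuth, \emph{Tracking the best expert}, Machine Learning, 32 (1998), pp. 151--178.
\bibitem{JKO} R. Jordan, D. Kinderlehrer, and F. Otto, \emph{The variational formulation of the Fokker--Planck equation}, SIAM J. Math. Anal., 29 (1998), pp. 1--17.
\bibitem{KQR} B. Keith, H. Qin, and N. Reyes Rivas, \emph{Analysis of Bregman proximal point for the obstacle problem}, arXiv:2609.23007, 2026.
\bibitem{KS} B. Keith and T. M. Surowiec, \emph{Proximal Galerkin: a structure-preserving finite element method for pointwise bound constraints}, Found. Comput. Math., 2024.
\bibitem{LFN} H. Lu, R. M. Freund, and Y. Nesterov, \emph{Relatively smooth convex optimization by first-order methods, and applications}, SIAM J. Optim., 28 (2018), pp. 333--354.
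\bibitem{PPSC} I. Panageas, N. Patris, S. Skoulakis, and V. Cevher, \emph{Exponential lower bounds for fictitious play in potential games}, in Advances in Neural Information Processing Systems, 2023.
\bibitem{Vaz} J. L. V\'azquez, \emph{The Porous Medium Equation: Mathematical Theory}, Oxford University Press, 2007.
\bibitem{WY} L. Wang and M. Yan, \emph{Hessian informed mirror descent}, arXiv:2106.13477, 2021.
\bibitem{Ying} L. Ying, \emph{Mirror descent algorithms for minimizing interacting free energy}, J. Sci. Comput., 84 (2020), pp. 1--14.
\end{thebibliography}

\end{document}
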